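\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ps}{p^*}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{\textbf{A Short Proof of an Oracle Lower Bound for\\ Stochastic Gradient Sampling Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Chatterji, Bartlett and Long for sampling from a strongly log-concave density in $\R^d$. It says that $n$ stochastic gradients of variance $\sigma^2d$ leave a total variation error of at least $\frac{\sigma}{16}\sqrt{d/n}$ on some well-conditioned target.

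We prove this theorem, over its full range of parameters, from a union bound and Chebyshev's inequality. We run the algorithm on fixed replies, find a half-space that receives at least half of its output, and place a Gaussian target on the other side. No distance between two targets or between two runs has to be estimated. Under the original hypotheses the argument gives an error above $1/3$, while the original bound is at most $1/8$.
\end{abstract}

\section{Introduction}

Bayesian computation on large datasets often relies on samplers that see only noisy gradients of the log density \cite{WT11}. The number of gradients that such a sampler needs can be studied in the oracle model of stochastic optimization \cite{NY83}. Chatterji, Bartlett and Long \cite{CBL22} proved a lower bound in this model for smooth, strongly log-concave targets. Their proof develops a sequential form of Le Cam's randomization criterion, which bounds the sampling error by a difference of two Bayes risks. One risk is handled by a reduction to testing, the chain rule for relative entropy and Pinsker's inequality, and the other by an explicit estimator.

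The closest earlier work, and the simplest route to that theorem that we know of, is due to Chen, Chewi, Daskalakis and Rakhlin \cite[Proposition~4.1]{CCDR26} and to Ou and Wang \cite[Section~4.1]{OW26}. In our notation they show that accuracy $\varepsilon$ requires $\Omega(\sigma^2d/(\alpha\varepsilon))$ queries for $\alpha$-strongly log-concave targets. Their statements stop at $\varepsilon=1/10$ and the bound of \cite{CBL22} reaches $1/8$, but this gap is only a matter of constants. The argument, as presented in \cite{OW26}, takes two targets whose separation is tuned to $\varepsilon$, with oracles that only rarely give an informative reply. It bounds the total variation distance between the targets from below, couples two runs to bound the distance between the outputs from above, and joins these estimates by the triangle inequality.

\subsection{Our Contributions}

We give a more direct proof of the main theorem of \cite{CBL22}, which appears with a larger right-hand side as Theorem~\ref{thm:main}. We keep the oracle with rare informative replies and drop the comparison of two targets. Both distance estimates, the triangle inequality and the tuning to the accuracy go with it. What remains is to bound the probability of one half-space. At constant smoothness the conclusion reads as follows.

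\begin{cor}\label{cor:constant}
Let $\alpha=1/64$ and $1\le n\le\sigma^2d/4$. For every algorithm that makes $n$ queries, there are a target $\N(m,I/\alpha)$ with $\norm{m}\le64$ and an unbiased gradient oracle with noise variance at most $\sigma^2d$ on which its total variation error exceeds $1/3$.
\end{cor}

The ingredients have earlier sources. Our oracle is that of \cite{CCDR26,OW26}, in the form written in \cite{OW26}. Similar Bernoulli constructions were used for mean estimation \cite{DLLO16} and stochastic optimization \cite{ACD+23}. Fixing the replies first and the instance afterwards is the resisting-oracle idea of \cite{NY83}, and comparison with an uninformative run is also used for diffusion sampling in \cite{XP26}. That the bound of \cite{CBL22} is really governed by the ratio $\sigma^2d/\alpha$ was pointed out in \cite[Remark~6 and Section~4.2]{CCDR26}. Our contribution is the shorter argument, and we claim no new rate. None of the cited results is used in the proofs.

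Section~\ref{sec:definitions} fixes the model. Section~\ref{sec:main} contains the theorem and its whole proof. Section~\ref{sec:discussion} describes two variations, which the theorem does not need and which are proved in the appendices.

\subsection{Notation}

Random variables are set in bold. We write $\norm{\cdot}$ for the Euclidean norm, $I$ for the identity matrix and $e_1$ for the first coordinate vector. The total variation distance is $\TV(P,P')=\sup_H|P(H)-P'(H)|$, where $H$ ranges over Borel sets. Throughout, $d$ and $n$ are positive integers and $\sigma,\alpha>0$.

\section{Definitions and Oracle Model}\label{sec:definitions}

We work in the model of \cite{CBL22}.

\begin{definition}\label{def:target}
A density $\ps\propto e^{-f}$ on $\R^d$ is \emph{$\alpha$-log smooth and $\beta$-strongly log-concave} if
\[
\frac{\beta}{2}\norm{x-y}^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac{\alpha}{2}\norm{x-y}^2
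\qquad\text{for all }x,y\in\R^d.
\]
\end{definition}

All our targets have the form $\N(v/\alpha,I/\alpha)$ with $v\in\R^d$. For them $\nabla f(y)=\alpha y-v$ and the right-hand inequality is an equality. They are therefore $\alpha$-log smooth and $\alpha/2$-strongly log-concave.

\begin{definition}\label{def:oracle}
An \emph{unbiased gradient oracle $Q$ for $\ps$ with noise variance at most $\sigma^2d$} answers a query $y$ with $\nabla f(y)+\bm\xi$. The noise $\bm\xi$ is drawn afresh each time, independently of the query and of the past, and satisfies $\E\bm\xi=0$ and $\E\norm{\bm\xi}^2\le\sigma^2d$.
\end{definition}

\begin{definition}
A \emph{gradient-based sampling algorithm} $\Alg$ makes $n$ successive queries in $\R^d$ and then outputs a point of $\R^d$. Each query, and the output, is drawn from an arbitrary probability kernel applied to the earlier queries and replies. The law of the output when $Q$ supplies the replies is written $\Alg[n;Q]$.
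\end{definition}

\section{The Lower Bound for Stochastic First Order Methods}\label{sec:main}

Here is the result.

\begin{thm}\label{thm:main}
If $n\ge\sigma^2d/4$ and $\alpha\le\sigma^2d/(256n)$, then
\[
\inf_{\Alg}\,\sup_{Q,\,\ps}\,\TV(\Alg[n;Q],\ps)\;\ge\;\frac{23}{64}\;>\;\frac{\sigma}{16}\sqrt{\frac dn}.
\]
Here $\Alg$ is any gradient-based sampling algorithm, $\ps$ is any $\alpha$-log smooth, $\alpha/2$-strongly log-concave density on $\R^d$ whose mean has norm at most $1/\alpha$, and $Q$ is any unbiased gradient oracle for $\ps$ with noise variance at most $\sigma^2d$.
\end{thm}

The inequality between the outer terms is the main theorem of \cite{CBL22}. The rightmost term is at most $1/8$ because $n\ge\sigma^2d/4$, so only the first inequality needs proof.

\subsection*{Proof Details for Theorem~\ref{thm:main}}

\begin{proof}
Fix $\Alg$, and let $\nu$ be the law of its output when every query $y$ is answered with $\alpha y$. The half-spaces $\{x_1\le0\}$ and $\{x_1\ge0\}$ cover $\R^d$, so for some $u\in\{e_1,-e_1\}$ the set $H=\{x:\langle u,x\rangle\le0\}$ has $\nu(H)\ge1/2$. Put $v=8\sqrt\alpha\,u$. The hypotheses say exactly that
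\[
\norm{v}^2=64\alpha\le\frac{\sigma^2d}{4n}\le1 .
\]

\emph{The target.} Let $\ps=\N(v/\alpha,I/\alpha)$. Its mean has norm at most $1/\alpha$. Under $\ps$ the coordinate $\langle u,\mathbf x\rangle$ has mean $8/\sqrt\alpha$ and variance $1/\alpha$, so Chebyshev's inequality gives $\ps(H)\le1/64$.

\emph{The oracle.} For each query toss an independent coin $\bb\sim\mathrm{Bernoulli}(1/(4n))$, and let $Q$ answer the query $y$ with
\[
\alpha y-4n\bb\,v\;=\;\nabla f(y)+(1-4n\bb)\,v .
\]
The noise is independent of $y$, has mean zero, and has variance $(4n-1)\norm{v}^2\le\sigma^2d$.

By the union bound, all $n$ coins are zero with probability at least $3/4$. The coins are independent of the algorithm's own randomness, so conditionally on this event the output has law $\nu$. Hence
\[
\TV(\Alg[n;Q],\ps)\;\ge\;\Alg[n;Q](H)-\ps(H)\;\ge\;\frac34\cdot\frac12-\frac1{64}\;=\;\frac{23}{64}.\qedhere
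\]
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:constant}.}
The argument above used the hypotheses only through $\norm{v}^2\le1$ and $\norm{v}^2\le\sigma^2d/(4n)$. Both hold when $\alpha=1/64$ and $n\le\sigma^2d/4$, and $23/64>1/3$.

\section{Discussion and Open Problems}\label{sec:discussion}

Theorem~\ref{thm:main} allows any noise of bounded variance, but the proof in \cite{CBL22} happens to use one fixed Gaussian noise law. The half-space argument recovers this feature too, with the Cauchy--Schwarz inequality in place of the union bound.

\begin{prop}\label{prop:gaussian}
Under the hypotheses of Theorem~\ref{thm:main}, let the oracle noise be $\N(0,\sigma^2d\,e_1e_1^\top)$. Then every algorithm has total variation error at least $11/64>1/8$ on one of the targets $\N(\pm8e_1/\sqrt\alpha,I/\alpha)$.
\end{prop}

No argument confined to a fixed pair of targets can give an error above $1/2$, since an algorithm may sample from their equal mixture. Our argument never compares targets, so it passes this barrier once the two half-spaces are replaced by $k$ slabs. The hypotheses of Theorem~\ref{thm:main} are the case $k=4$ of those below.

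\begin{prop}\label{prop:slabs}
Let $k\ge4$ be an integer. If $n\ge\sigma^2d/k$ and $\alpha\le\sigma^2d/(k^4n)$, then the left-hand side in Theorem~\ref{thm:main} is at least $1-3/k$.
\end{prop}

We have not optimized the powers of $k$, and we leave open the exact rate at which the error approaches one. In the opposite regime of small error at fixed $\alpha$, our argument does not give the $1/\varepsilon$ dependence obtained in \cite{CCDR26,OW26}.

As in \cite{CBL22}, the dimension enters only through the noise budget $\sigma^2d$. Its effect when gradients are exact is a different problem, studied for example in \cite{CdDPL+24,ZS26}.

\appendix

\section{Proof of Proposition~\ref{prop:gaussian}}

We use the standard second-moment change of measure. Fix $\Alg$. For $w\in\R^n$, let $\nu_w$ be the law of the output when the $t$-th query $y$ is answered with $\alpha y-\sigma\sqrt d\,w_te_1$. Let $\bg$ be a standard Gaussian vector in $\R^n$. Choose $s\in\{1,-1\}$ so that $H=\{x:sx_1\le0\}$ satisfies $\E\,\nu_{\bg}(H)\ge1/2$, and write $h(w)=\nu_w(H)\in[0,1]$.

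Take $v=8s\sqrt\alpha\,e_1$ and $\ps=\N(v/\alpha,I/\alpha)$. As before, the mean has norm at most $1/\alpha$ and $\ps(H)\le1/64$. The Gaussian oracle $Q$ for $\ps$ corresponds to drawing the $w_t$ independently from $\N(a,1)$, where
\[
a=\frac{8s\sqrt\alpha}{\sigma\sqrt d},\qquad na^2=\frac{64n\alpha}{\sigma^2d}\le\frac14 .
\]
The density of this law with respect to that of $\bg$ is $L(w)=\exp(a\sum_tw_t-na^2/2)$. Thus $\Alg[n;Q](H)=\E[h(\bg)L(\bg)]$ and $\E[1/L(\bg)]=e^{na^2}$. By the Cauchy--Schwarz inequality and $h\le1$,
\[
\frac14\le\big(\E\,h(\bg)\big)^2\le\E\big[h(\bg)L(\bg)\big]\;\E\big[h(\bg)/L(\bg)\big]\le e^{1/4}\,\Alg[n;Q](H).
\]
Since $e^{-1/4}\ge3/4$, the error is at least $3/16-1/64=11/64$. \qed

\section{Proof of Proposition~\ref{prop:slabs}}

Fix $\Alg$, define $\nu$ as in the proof of Theorem~\ref{thm:main}, and let $r=\sqrt{k/\alpha}$. The interval $(-kr,kr)$ contains $k$ disjoint open intervals of length $2r$. One of them, with center $c$, has mass at most $1/k$ under the first marginal of $\nu$. So $H=\{x:|x_1-c|\ge r\}$ has $\nu(H)\ge1-1/k$. Put $v=\alpha c\,e_1$. Then
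\[
\norm{v}^2\le k^3\alpha\le\frac{\sigma^2d}{kn}\le1 .
\]
The mean of $\ps=\N(v/\alpha,I/\alpha)$ therefore has norm at most $1/\alpha$, and Chebyshev's inequality gives $\ps(H)\le1/(\alpha r^2)=1/k$.

Let $Q$ answer $y$ with $\alpha y-kn\bb\,v$, using a fresh coin $\bb\sim\mathrm{Bernoulli}(1/(kn))$ each time. This oracle is unbiased and has noise variance $(kn-1)\norm{v}^2\le\sigma^2d$. All $n$ coins are zero with probability at least $1-1/k$, and conditionally on that event the output has law $\nu$. The error is thus at least $(1-1/k)^2-1/k\ge1-3/k$. \qed

\end{document}
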